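# APPROXIMATION LIMITS FOR REGULARIZED TOTAL LEAST SQUARES WITH MULTIPLE RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized total least squares seeks the smallest correction, in the Frobenius norm, that gives a system $AX\approx B$ a solution with $\|LX\|_F\le\delta$. Let $d$ be the number of right-hand sides, and let $L$ be nonsingular with condition number $\kappa$. We prove that for every $\varepsilon>0$ it is NP-hard to approximate the size of this correction within a factor $\kappa^{1/2-\varepsilon}$. This holds even when $L$ is a first or second difference operator, $A^TA$ commutes with $L^TL$, and $d\le\kappa^\varepsilon$. For commuting $A^TA$ and $L^TL$ we also give a polynomial-time algorithm that achieves the factor $O(d\sqrt\kappa)$, up to an additive tolerance. The exponent $1/2$ is therefore sharp for that class. Without commutativity we obtain the factor $O(d\kappa)$.

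**Key words.** total least squares, regularization, multiple right-hand sides, hardness of approximation

**AMS subject classifications.** 65F20, 65F22, 68Q17, 68W25

## 1. Introduction

We consider linear systems $AX\approx B$ in which both the $m\times n$ matrix $A$, $m\ge n$, and the $m\times d$ matrix $B$ are subject to errors. Golub, Hansen, and O'Leary [8] stabilized the *total least squares* (TLS) problem by bounding a seminorm of its solution. For $d$ right-hand sides, their *regularized TLS* (R-TLS) problem reads

$$
\rho_*=\min\|(A,B)-(\tilde A,\tilde B)\|\qquad\text{subject to}\qquad \tilde AX=\tilde B,\quad \|LX\|\le\delta . \tag{1}
$$

Here $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ will denote the spectral norm. We take $\delta>0$ and $L$ nonsingular, with $\kappa=\|L\|_2\|L^{-1}\|_2$. Ignoring the errors in $A$ gives Tikhonov regularization in its constrained *least squares* (LS) form,

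$$
\min\|AX-B\|\qquad\text{subject to}\qquad\|LX\|\le\delta . \tag{2}
$$

Problem (2) is convex, and TLS without the bound is treated by the singular value decomposition (SVD) for any $d$ [16]. Problem (1) is also tractable for $d=1$. When $L=I$ and $\delta$ is at most the norm of the LS solution, it has the same solution as (2) [8, Theorem 2.2]. For general $L$ there are eigenvalue methods [15], and Beck, Ben-Tal, and Teboulle [1] find a global solution efficiently to any tolerance.

For $d>1$ the columns of $X$ are coupled through the common correction to $A$. Han, Wei, and Xie [9] give an iterative method for a tensor version that allows several right-hand sides. We know of no published bound on how closely an efficient method can approach $\rho_*$.

In this paper we show that, unless P = NP, every polynomial-time method must sometimes return a correction that is too large by a factor of nearly $\sqrt\kappa$. We also show that this exponent is attained when $A^TA$ and $L^TL$ commute. Such pairs occur in deconvolution with periodic boundary conditions, or with reflexive ones and a symmetric kernel [13]. Our results concern the objective in (1), not the distance from $X$ to an unknown exact solution.

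The closest earlier results concern other matrix problems. Quadratic optimization over Grassmann and Stiefel manifolds is NP-hard [10], [11], as are the unbalanced Procrustes problem [14] and low-rank approximation with elementwise weights [6]. Our reduction passes through a sum of heterogeneous quadratic forms, a type of objective studied in [2], [7]. As in [10], sets of vertices of a graph are encoded by diagonal projectors.

Section 2 proves the lower bound, and section 3 develops the algorithm. Section 4 gives examples in which Tikhonov's method and the transformation to standard form lose much more than $\sqrt\kappa$.

## 2. The lower bound

For a given $X$, put $Y=\binom{X}{-I}$ and $R=AX-B=(A,B)Y$, and let $\Pi_X$ be the orthogonal projector onto the range of $Y$. The smallest correction that makes $X$ a solution has norm

$$
r(X)=\|(A,B)\Pi_X\|=\|R\,(I+X^TX)^{-1/2}\|. \tag{3}
$$

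Thus $\rho_*$ is the minimum of $r(X)$ over $\|LX\|\le\delta$. We shall use three consequences of (3).

(a) $\|Re\|\le r(X)\|Ye\|$ for all $e\in\mathbb R^d$.

(b) If $\|Re\|\le\gamma\|Ye\|$ for all $e$, then $r(X)\le\gamma\sqrt d$.

(c) A perturbation of $(A,B)$ changes $\rho_*$ by at most its norm.

By (a) and (b), a large residual is tolerated in the directions where $X$ is large. Small singular values of $L$ allow a limited number of rows of $X$ to be large at little cost. Two groups of such rows, of very different sizes, select two nested subspaces of $\mathbb R^d$. We first show that the best choice of nested subspaces is hard to find.

### 2.1. Nested subspaces

Let $d=4k$. A *flag* is a pair $(P_1,P_2)$ of orthogonal projectors on $\mathbb R^d$, of ranks $3k$ and $k$, with $\operatorname{range}P_2\subset\operatorname{range}P_1$. Recall that it is NP-complete to decide whether a simple graph has a cut with at least $g$ edges [5].

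**LEMMA 2.1.** *Given a graph with $k$ vertices and an integer $0\le g\le k^2$, one can compute in polynomial time rational positive semidefinite matrices $C_1,C_2$ of order $4k$ and a rational $h\ge1$, all of magnitude polynomial in $k$, with the following property. The minimum*

$$
\psi=\min_{\text{flags}}\ \{\operatorname{tr}(C_1P_1)+\operatorname{tr}(C_2P_2)\}
$$

*is at most $h$ if the graph has a cut with at least $g$ edges, and at least $h+1$ otherwise.*

*Proof.* Add $k$ isolated vertices and put $N=2k$. The maximum cut size $g_*$ is now attained by a set of exactly $k$ vertices. Let $W$ be the adjacency matrix, and put

$$
\Xi=7N^2\operatorname{diag}(1,\dots,N),\qquad U=\Xi+W,\qquad V=\Xi-W .
$$

The spectral norms of $U$ and $V$ are at most $u=8N^3$. For an orthogonal projector $\Pi$ of rank $k$ on $\mathbb R^N$, define

$$
\Phi(\Pi)=\operatorname{tr}\big(U(I-\Pi)V\Pi\big)=\tfrac12\|\Xi\Pi-\Pi\Xi\|^2-\tfrac12\|W\Pi-\Pi W\|^2 .
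$$

We claim that

$$
-g_*-\tfrac14\le\min\Phi\le-g_* . \tag{4}
$$

For diagonal $\Pi$, the number $-\Phi(\Pi)$ is the size of the corresponding cut, which gives the upper bound.

For general $\Pi$, let $\omega$ be the norm of its off-diagonal part. The first term of $\Phi$ is at least $24N^4\omega^2$. Let $\Pi_0$ be the diagonal matrix obtained by rounding each $\Pi_{ii}$ to $0$ or $1$. Since $\sum_i\Pi_{ii}(1-\Pi_{ii})=\omega^2$, we have $\|\Pi-\Pi_0\|^2\le2\omega^2$. Whatever its rank, $\Pi_0$ defines a cut. Using $\|W\|_2\le N$ and $g_*\le N^2$, we obtain

$$
\tfrac12\|W\Pi-\Pi W\|^2\le(\sqrt{g_*}+2N\omega)^2\le g_*+\tfrac14+20N^4\omega^2 .
$$

This proves (4).

Next we approximate $\Phi$ by a linear function of a flag. Put $\zeta=1/(32Nu^3)$ and $T=I+\zeta V$. In $\mathbb R^N\times\mathbb R^N$, let $M_1$ and $M_2$ be the orthogonal projectors onto $\{(x,0)\}$ and $\{(x,Tx)\}$. Writing $[P]$ for the leading $N\times N$ block of $P$, define

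$$
\begin{aligned}
\varphi&=\zeta^{-1}\big\{2\operatorname{tr}(U[P_2])-\operatorname{tr}\big((U-\zeta UV)[P_1]\big)\big\},\\
\chi&=\operatorname{tr}\big((I-M_1)(I-P_1)\big)+\operatorname{tr}\big((I-M_2)P_2\big)\ \ge0 .
\end{aligned}
$$

The ranges of $I-P_1$ and $P_2$ are orthogonal and have dimension $k$. Hence $\chi=0$ exactly when, for some $\Pi$ of rank $k$,

$$
I-P_1=\operatorname{diag}(I-\Pi,0),\qquad \operatorname{range}P_2=\{(x,Tx):x\in\operatorname{range}\Pi\}. \tag{5}
$$

For such a flag write $\Pi=QQ^T$ with $Q^TQ=I$. Then $[P_1]=\Pi$, and

$$
2[P_2]=Q\big(I+Q^T(\zeta V+\tfrac12\zeta^2V^2)Q\big)^{-1}Q^T .
$$

This differs from $\Pi-\zeta\Pi V\Pi$ by a matrix of rank at most $k$ and spectral norm at most $3\zeta^2u^2$. Consequently,

$$
|\varphi-\Phi(\Pi)|\le3k\zeta u^3\le\tfrac1{16}. \tag{6}
$$

Also $[P_2]\succeq\Pi/3$, because $\|I+T^2\|_2\le3$.

We now show that every flag is within $9\sqrt{N\chi}$, in each component, of a flag of the form (5). This is clear if $\chi\ge1$. Otherwise, project the ranges of $I-P_1$ and $P_2$ by $M_1$ and $M_2$, respectively. The images have dimension $k$, and their projectors $\operatorname{diag}(\Pi_1,0)$ and $P_2'$ are within $\sqrt{2\chi}$ of $I-P_1$ and $P_2$. Let $\Pi$ correspond to $P_2'$ as in (5). Since $(I-P_1)P_2=0$,

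$$
\|\Pi_1-(I-\Pi)\|^2=2\operatorname{tr}(\Pi_1\Pi)\le6\|\operatorname{diag}(\Pi_1,0)P_2'\|^2\le48\chi .
$$

The assertion follows from $\sqrt2+\sqrt{48}<9$.

Passing to this nearby flag changes $\varphi$ by at most $\Lambda\sqrt\chi\le4\Lambda^2\chi+\frac1{16}$, where $\Lambda=36Nu/\zeta$. With (4) and (6), this gives

$$
-g_*-\tfrac38\le\min_{\text{flags}}\,(\varphi+4\Lambda^2\chi)\le-g_*+\tfrac1{16}.
$$

The cases $g_*\ge g$ and $g_*\le g-1$ are therefore separated by at least $9/16$. Twice the objective has the form $\operatorname{tr}(C_1P_1)+\operatorname{tr}(C_2P_2)$ plus a known constant, with $C_1,C_2$ rational and symmetric. Adding multiples of $I$ to these matrices changes only the constant, and makes them positive semidefinite and the threshold $h$ at least $1$. □

### 2.2. The R-TLS problem

Call a sequence of rational $n\times n$ matrices $L_n$ *admissible* if $L_n$ is computable in time polynomial in $n$ and has distinct singular values $\ell_1<\dots<\ell_n$ with

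$$
c^{-1}(j/n)^p\le\ell_j\le c\,(j/n)^p \tag{7}
$$

for fixed positive integers $c$ and $p$. The following sequences are admissible:

- the square bidiagonal first difference matrices, with $\ell_j=2\sin\frac{(2j-1)\pi}{4n+2}$;
- the tridiagonal second difference matrices, with $\ell_j=4\sin^2\frac{j\pi}{2n+2}$;
- the matrices $\operatorname{diag}((j/n)^p)$.

**THEOREM 2.2.** *Fix an admissible sequence and $0<\varepsilon<1/2$. For problem (1) with rational data and $L=L_n$, it is NP-hard to distinguish*

$$
\rho_*\le1\qquad\text{from}\qquad\rho_*>\kappa^{1/2-\varepsilon}.
$$

*This holds even if $d\le\kappa^\varepsilon$ and $A$ is square, symmetric, and commutes with $L^TL$.*

*Proof.* Take $C_1,C_2,h$ from Lemma 2.1. Put $D_i=C_i^{1/2}$, and choose a rational $\delta>0$ with $h+\frac14\le\delta^2\le h+\frac12$. Let $q$ be an integer, polynomial in $k$, that bounds $d$, $\delta$, $\|D_1\|$, and $\|D_2\|$. Set

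$$
w=c(2q)^p,\qquad t=w^M,\qquad n=t^2,\qquad\tau=t^p,
$$

where $M$ is a large integer depending only on $c,p,\varepsilon$. By (7), $\kappa$ lies between $\tau^2/c^2$ and $c^2\tau^2$.

We work in the basis of right singular vectors of $L$, so that we may take $L=\operatorname{diag}(\ell_j)$. Let $J_1=\{1,\dots,k\}$ and $J_2=\{t+1,\dots,t+2k\}$. Let $J_3,J_4$ be disjoint sets of $d$ indices greater than $n/2$, and let $J_0$ contain all remaining indices. Then

$$
\ell_j\le\frac w{\tau^2}\ \text{ on }J_1,\qquad \frac1{w\tau}\le\ell_j\le\frac w\tau\ \text{ on }J_2,\qquad\ell_j\ge\frac1w\ \text{ on }J_3\cup J_4. \tag{8}
$$

Let $X_i$ and $Z_i$ be the rows of $X$ and $LX$ indexed by $J_i$. Define a diagonal matrix $A$ and a matrix $B$ by requiring the corresponding blocks of $AX-B$ to be

$$
R_0=\tau X_0,\quad R_1=0,\quad R_2=0,\quad R_3=\tau^2(Z_3-D_1),\quad R_4=\tau(Z_4-D_2). \tag{9}
$$

Suppose first that $\psi\le h$, and take an optimal flag. Let $Q_1,Q_2$ be orthonormal bases of the ranges of $I-P_1$ and $P_1-P_2$. With $\xi=1/(2w^2)$, choose

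$$
X_0=0,\quad X_1=\xi\tau^2Q_1^T,\quad X_2=\xi\tau Q_2^T,\quad Z_3=D_1P_1,\quad Z_4=D_2P_2 .
$$

Then $\|LX\|^2\le\psi+d\xi^2w^2\le\delta^2$. For every $e$,

$$
\|Re\|^2\le w^2\big\{(\tau^4+\tau^2)\|Q_1^Te\|^2+\tau^2\|Q_2^Te\|^2\big\}\le2w^2\xi^{-2}\|Xe\|^2 .
$$

By (b), it follows that

$$
\rho_*\le3w^4 . \tag{10}
$$

Suppose next that $\psi\ge h+1$. We claim that

$$
\rho_*\ge\tau/(54w^4). \tag{11}
$$

It suffices to consider a feasible $X$ with $\gamma=r(X)\le\tau/2$. Since $X_1$ and $X_2$ have $k$ and $2k$ rows, there is a flag with

$$
\operatorname{range}P_1\subset\ker X_1,\qquad\operatorname{range}P_2\subset\ker X_1\cap\ker X_2 .
$$

Let $e$ be a unit vector in $\ker X_1$. By (a) and (9), $\|X_0e\|\le\frac12\|Ye\|$. By (8), the rows in $J_3\cup J_4$ contribute a vector of norm at most $w^2$ to $Xe$, and $\|X_2e\|\le w^2\tau$. Hence

$$
\|Ye\|\le2(1+w^2+\|X_2e\|).
$$

This is at most $6w^2\tau$ on the range of $P_1$ and at most $6w^2$ on the range of $P_2$. Applying (a) to $R_3$ and $R_4$, we find

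$$
\|(Z_3-D_1)P_1\|_2\le6w^2\gamma/\tau,\qquad\|(Z_4-D_2)P_2\|_2\le6w^2\gamma/\tau .
$$

Therefore

$$
\sqrt{\delta^2+\tfrac12}\le\sqrt\psi\le\big(\|D_1P_1\|^2+\|D_2P_2\|^2\big)^{1/2}\le\delta+9w^3\gamma/\tau .
$$

The left side exceeds $\delta$ by at least $1/(6w)$, and (11) follows.

It remains to make the data rational. Apply the same orthogonal change of basis to the unknowns and the equations to return to the original coordinates. Since the $\ell_j$ are distinct, $A$ becomes an interpolating polynomial in $L^TL$. Distinct eigenvalues of the rational matrix $L^TL$ are separated by at least $2^{-\operatorname{poly}(n)}$. We can therefore compute in polynomial time rational approximations to the coefficients of this polynomial and to $B$ that change $(A,B)$ by at most $1$. The new $A$ is still symmetric and commutes with $L^TL$.

By (c), for large $M$ the two cases now give $\rho_*\le4w^4$ and $\rho_*\ge\tau/(60w^4)$. Divide $A$ and $B$ by $4w^4$, and take $M$ so large that $\tau/(240w^8)>\kappa^{1/2-\varepsilon}$ and $d\le\kappa^\varepsilon$. Since $M$ is fixed, $n$ is polynomial in $k$. □

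Because $p$ is arbitrary, no factor polynomial in $m$, $n$, and $d$ can be guaranteed for general $L$ in polynomial time, unless P = NP.

The proof of (10) and (11) uses the lower bound in (7) only for $j>\sqrt n$. It therefore also covers the usual $(n-1)\times n$ first difference operator, for which $\ell_j=2\sin\frac{(j-1)\pi}{2n}$. For that operator, with an infimum in (1), approximation within $n^{1/2-\varepsilon}$ is NP-hard.

## 3. Computational aspects

The construction above needs two gaps in the spectrum of $L$, each about as large as the approximation factor. This suggests that if a factor $\sqrt\kappa$ may be lost, then only one subspace has to be selected, which the SVD can do. We prove this for commuting $A^TA$ and $L^TL$.

We repeatedly use the minimum norm formula

$$
\min\{\|Z\|^2:FZ=M\}=\operatorname{tr}\big(M^T(FF^T)^{-1}M\big), \tag{12}
$$

valid when $F$ has full row rank.

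### 3.1. Two auxiliary results

The first lemma lets us correct the right-hand side before the subspace is known. A single point of an enlarged ball is as good as every point of the original ball, simultaneously for a family of norms.

**LEMMA 3.1.** *Let $D\succeq aI$ be symmetric, let $a,\nu,c>0$, and put $\Gamma=\sqrt{1+\nu/a}$. Given a vector $b$, let $b^\circ$ minimize $z^T(D+\nu I)^{-1}z$ subject to $\|z-b\|\le\Gamma c$. Then*

$$
b^{\circ T}(D+N)^{-1}b^\circ\le z^T(D+N)^{-1}z
$$

*whenever $0\preceq N\preceq\nu I$ and $\|z-b\|\le c$.*

*Proof.* We may assume $b^\circ\ne0$. Put $y=(D+\nu I)^{-1}b^\circ$ and $v=(D+N)^{-1}b^\circ$. The constraint defining $b^\circ$ is active, so $b-b^\circ=\Gamma c\,y/\|y\|$. Moreover,

$$
v-y=(D+\nu I)^{-1}(\nu I-N)v,
$$

so $\|v-y\|\le q\|v\|$ with $q=\nu/(a+\nu)$. Squaring, and using $1-q^2\ge1-q=\Gamma^{-2}$, we get

$$
2v^Ty\ge(1-q^2)\|v\|^2+\|y\|^2\ge2\|v\|\|y\|/\Gamma .
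$$

Hence $v^T(z-b^\circ)\ge\Gamma c\,v^Ty/\|y\|-c\|v\|\ge0$. The result follows because the convex function $z^T(D+N)^{-1}z$ has gradient $2v$ at $b^\circ$. □

The second lemma converts an LS residual into a correction of $A$ without violating the bound on $\|LX\|$.

**LEMMA 3.2.** *Let $\|L\|_2\le1$ and $\mu>0$. Suppose we are given $X$, $\Delta$, and $E$ with*

$$
AX-B=\Delta Y+E,\qquad\|LX\|^2+\|E\|^2/\mu^2\le\delta^2 .
$$

*Then two SVDs yield an $X'$ with $\|LX'\|\le\delta$ and $r(X')\le\rho_*+\sqrt d\,(\|\Delta\|_2+\mu)$.*

*Proof.* Put $(\tilde A,\tilde B)=(A,B)-\Delta$, so that $\tilde AX-\tilde B=E$. Let $Q$ contain $n$ leading left singular vectors of $(A,B)$. The augmented matrix of any consistent system has rank at most $n$, so the Eckart–Young theorem [3] gives $\|(I-QQ^T)(A,B)\|\le\rho_*$.

Let $F=Q^T\tilde AL^{-1}$, and obtain $F'$ from this square matrix by replacing each singular value $\sigma$ with $\sqrt{\sigma^2+\mu^2}$. Then $F'F'^T=FF^T+\mu^2I$ and $\|F-F'\|_2\le\mu$. Define $X'$ by $F'LX'=Q^T\tilde B$. Since $Q^T\tilde B=FLX-Q^TE$, formula (12) applied to $(F,\mu I)$ gives $\|LX'\|\le\delta$.

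Finally, $Q^T(\tilde AX'-\tilde B)=(F-F')LX'$. Hence $\|Q^T(A,B)\Pi_{X'}\|_2\le\|\Delta\|_2+\mu$, and the bound on $r(X')$ follows from (3). □

### 3.2. The commuting case

**THEOREM 3.3.** *Suppose that the data are rational, $L$ is nonsingular, and $A^TA$ commutes with $L^TL$. For $0<\eta<1$ one can compute, in time polynomial in the input length and $\log(1/\eta)$, a matrix $X$ with*

$$
\|LX\|\le\delta,\qquad r(X)\le710\,d\sqrt\kappa\,\rho_*+\eta .
$$

*Proof.* By commutativity, orthogonal transformations bring the problem to the form

$$
A=\begin{pmatrix}\operatorname{diag}(\sigma_i)\\0\end{pmatrix},\qquad L=\operatorname{diag}(\ell_i),\qquad\sigma_i\ge0 .
$$

After scaling $L$ and $\delta$, we have $1/\kappa\le\ell_i\le1$.

Suppose we know a positive number $\rho\ge\rho_*$. We construct, at first in exact arithmetic, a feasible $X'$ with

$$
r(X')\le353\,d\sqrt\kappa\,\rho . \tag{13}
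$$

Scale $A$ and $B$ so that $\rho=1$. Put $\lambda=\sqrt\kappa$ and $\theta=24\lambda\sqrt d$, and partition the indices as in this chart.

| Set | $\ell_i$ | $\sigma_i$ |
|---|---|---|
| $I_1$ | $\ell_i\le1/\lambda$ | $\sigma_i\le4\kappa\ell_i$ |
| $I_2$ | $\ell_i>1/\lambda$ | $\sigma_i\le\theta$ |
| $I_3$ | $\ell_i\le1/\lambda$ | $4\kappa\ell_i<\sigma_i\le\theta$ |
| $I_4$ | arbitrary | $\sigma_i>\theta$ |

Note that $\sigma_i\le4\lambda\le\theta$ on $I_1$, and $\sigma_i>4$ on $H=I_3\cup I_4$. Let $k=|I_1|$. We write $A_j$, $X_j$, and $L_j$ for the columns of $A$, the rows of $X$, and the diagonal block of $L$ indexed by $I_j$, and similarly for $H$. With $^+$ denoting the pseudoinverse, define

$$
C_3=A_3^+B,\qquad C_4=A_4^+B,\qquad C=\begin{pmatrix}C_3\\C_4\\I_d\end{pmatrix}.
$$

*Step 1: The form of an optimal solution.* Let $X^*$ be optimal, so that $(A+\Delta^*)X^*=B+\Delta_B^*$ with $\|(\Delta^*,\Delta_B^*)\|\le1$. Put $s_j=\|L_jX_j^*\|$ and $s^2=s_1^2+s_2^2+s_3^2$. Then $s^2+s_4^2\le\delta^2$. These quantities are used only in the analysis.

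We have $B=A_2X_2^*+A_HX_H^*+F$, where

$$
F=(A_1+\Delta_1^*)X_1^*+\Delta_2^*X_2^*+\Delta_H^*X_H^*-\Delta_B^* .
$$

Substitute $X_H^*=A_H^+(B-F)$ and solve for $F$. Since $\|A_H^+\|_2\le1/4$, the inverse of $I+\Delta_H^*A_H^+$ has spectral norm at most $4/3$. Also $\|(A_1+\Delta_1^*)X_1^*\|\le5\kappa s_1$ and $\|\Delta_2^*X_2^*\|\le\lambda s_2$. Thus

$$
B=A_2X_2^*+A_3X_3^*+A_4X_4^*+V^*+E^*+K^*C, \tag{14}
$$

where

$$
\operatorname{rank}V^*\le k,\qquad\|V^*\|\le7\kappa s_1,\qquad\|E^*\|\le2\lambda s_2,\qquad\|K^*\|\le\tfrac43 . \tag{15}
$$

*Step 2: The rows in $I_3$.* Compute a matrix $G$ that minimizes $\|L_3(C_3-GC)\|$ subject to $\|G\|\le1/3$, and set

$$
X_3=\tfrac15(C_3-GC). \tag{16}
$$

The matrix $A_3^+K^*$ is a candidate for $G$. Multiply (14) by $A_3^+$ and use $\|L_3A_3^+\|_2\le1/(4\kappa)$. This shows that the minimum is at most $s_3+\frac74s_1+\frac12s_2\le3s$. Hence

$$
\|L_3X_3\|^2\le s^2/2 . \tag{17}
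$$

*Step 3: A problem with one rank constraint.* Let $\hat A=(0,2A_2,0,A_4)$. For an $m\times d$ matrix $M$, define

$$
\mathcal J(M)=\min\Big\{\|L\hat X\|^2+\frac{\|V\|^2}{100\kappa^2}+\frac{\|E\|^2}{16\kappa}\ :\ \hat A\hat X+V+E=M,\ \operatorname{rank}V\le k\Big\}.
$$

Put $\nu=100\kappa^2$ and $D=\hat AL^{-2}\hat A^T+16\kappa I$. Eliminating $\hat X$ and $E$ by (12) leaves the objective

$$
\|D^{-1/2}(M-V)\|^2+\|V\|^2/\nu=\|SV-S^{-1}D^{-1}M\|^2+\text{const},
$$

where $S=(D^{-1}+\nu^{-1}I)^{1/2}$. A truncated SVD therefore gives a minimizer, as in reduced rank ridge regression [12]. If instead we fix the column space of $V$, then (12) gives

$$
\mathcal J(M)=\min_U\operatorname{tr}\big(M^T(D+\nu UU^T)^{-1}M\big), \tag{18}
$$

where $U$ ranges over the $m\times k$ matrices with orthonormal columns.

Let $P=I-A_3A_3^+$ and $B'=PB=B-A_3C_3$. Multiply (14) by the projector $P$, and take $\hat X$ with blocks $0$, $X_2^*/2$, $0$, $X_4^*$. By (15),

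$$
\mathcal J(B'-PK^*C)\le s_4^2+\tfrac14s_2^2+\tfrac{49}{100}s_1^2+\tfrac14s_2^2\le\delta^2-s^2/2 . \tag{19}
$$

*Step 4: Removal of the unknown $K^*$.* Compute the SVD $C=\sum_{l=1}^dc_lp_lq_l^T$, in which every $c_l\ge1$. For each $l$, apply Lemma 3.1 with $b=B'q_l$, $c=\frac43c_l$, and $a=16\kappa$. Here $\Gamma\le3\lambda$. Define $B^\circ$ by letting $B^\circ q_l$ be the resulting vector. Then

$$
B'=B^\circ+KC,\qquad K=\sum_lc_l^{-1}(B'-B^\circ)q_lp_l^T,\qquad\|K\|\le4\lambda\sqrt d=\theta/6 .
$$

Since $\|PK^*Cq_l\|\le\frac43c_l$, the lemma applies to $z=(B'-PK^*C)q_l$ and every $N=\nu UU^T$. Summing over $l$ and using (18) and (19), we obtain

$$
\mathcal J(B^\circ)\le\delta^2-s^2/2 .
$$

Compute a minimizer $(\hat X,V,E)$ for $\mathcal J(B^\circ)$. Factor $V=10\lambda UX_1$, where $U$ has $k$ orthonormal columns. Then $\|L_1X_1\|^2\le\|V\|^2/(100\kappa^2)$. Complete $X$ by taking $X_2=\hat X_2$, $X_4=\hat X_4$, and $X_3$ from (16). In view of (17),

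$$
\|LX\|^2+\|E\|^2/(16\kappa)\le\delta^2, \tag{20}
$$

and by construction

$$
B=\hat AX+10\lambda UX_1+E+KC+A_3C_3 . \tag{21}
$$

*Step 5: Return to the R-TLS problem.* We express $C$ in terms of $Y$ and $E$. From (16), and from (21) multiplied by $A_4^+$,

$$
C=\begin{pmatrix}5X_3\\X_4+10\lambda A_4^+UX_1\\I\end{pmatrix}+\begin{pmatrix}0\\A_4^+E\\0\end{pmatrix}+\begin{pmatrix}G\\A_4^+K\\0\end{pmatrix}C .
$$

Recall that $\|A_4^+\|_2\le1/\theta$. The three blocks of the first term involve disjoint rows of $Y$, so this term is $\Theta Y$ with $\|\Theta\|_2\le5$. The second term has norm at most $\|E\|/\theta$. The matrix multiplying $C$ has spectral norm at most $\frac13+\frac16=\frac12$. Solving for $C$ gives

$$
C=\Theta'Y+E',\qquad\|\Theta'\|_2\le10,\qquad\|E'\|\le2\|E\|/\theta .
$$

The last two terms of (21) equal $K'C$, where $K'=K+(A_3,0,0)$ and $\|K'\|_2\le7\theta/6$. Furthermore, $\|A-\hat A\|_2\le\theta$ and $10\lambda\le\theta$. Substitution in (21) therefore produces matrices $\Delta$ and $E''$ with

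$$
AX-B=\Delta Y+E'',\qquad\|\Delta\|_2\le14\theta,\qquad\|E''\|\le4\|E\| .
$$

By (20), Lemma 3.2 applies with $\mu=16\lambda$. It gives a feasible $X'$ with

$$
r(X')\le1+336\lambda d+16\lambda\sqrt d\le353\lambda d,
$$

which is (13).

*Step 6: The choice of $\rho$ and the precision.* Return to the original scaling of $A$ and $B$. Let $\rho_0$ be the largest power of $2$ not exceeding $\eta/(710d\sqrt\kappa)$. Try $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ until $\rho\ge\|B\|$. This suffices because $\rho_*\le r(0)=\|B\|$. Scale any infeasible output into the feasible set, and keep the output with the smallest $r$. The first trial with $\rho\ge\rho_*$ has $\rho\le\max(2\rho_*,\rho_0)$, so by (13) it gives $r\le706\,d\sqrt\kappa\,\rho_*+\eta/2$.

By (3), $r$ is Lipschitz in $X$ with constant $O(\|(A,B)\|)$. Together with (c), this lets us replace the diagonalized data by sufficiently close rational data and repair a small violation of the constraint by rescaling $X$.

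Each trial consists of a fixed number of SVDs, $d+1$ LS problems with one norm constraint, and matrix arithmetic. Each of these can be carried out with residual $2^{-\beta}$ in time polynomial in $\beta$ and the input length. All matrices and inverses that occur have norm at most $2^{\beta_0}$, where $\beta_0$ is polynomial in the input length and $\log(1/\eta)$. The problems in Step 4 are strongly convex, so nearly optimal points are near the exact minimizers. The other minimizers enter the proof only through their constraints and objective values. The resulting errors in $r(X')$ and $\|LX'\|$ are thus at most $2^{O(\beta_0)-\Omega(\beta)}$, and a polynomial $\beta$ keeps the total loss below $\eta/2$. □

The instances in Theorem 2.2 satisfy the hypotheses of Theorem 3.3, and their $d$ is at most an arbitrarily small power of $\kappa$. Hence, unless P = NP, the factor $710\,d\sqrt\kappa$ cannot be replaced by $\operatorname{poly}(d)\,\kappa^\alpha$ for any $\alpha<1/2$.

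### 3.3. The noncommuting case

The usual transformation to standard form [4] changes the R-TLS objective, but only by a factor of about $\kappa$.

**COROLLARY 3.4.** *For rational data and any nonsingular $L$, a feasible $X$ with $r(X)\le800\,d\kappa\rho_*+\eta$ can be computed in time polynomial in the input length and $\log(1/\eta)$.*

*Proof.* Scale $L$ and $\delta$ by a rational number so that $\|L\|_2\le1$ and $\|L^{-1}\|_2\le1.1\kappa$. For $Z=LX$ we have $Z^TZ\preceq X^TX\preceq(1.1\kappa)^2Z^TZ$. By (3), the objective $r'$ for the data $(AL^{-1},B)$ satisfies

$$
r(X)\le r'(Z)\le1.1\kappa\,r(X).
$$

Apply Theorem 3.3 to these data, with the identity as regularization matrix. □

## 4. Two examples

The following examples show that two simpler methods do not achieve the bound of Theorem 3.3. In both, $A=\operatorname{diag}(1,0)$ and $L=\operatorname{diag}(1,1/\kappa)$.

First let $B=\operatorname{diag}(2\delta,\beta)$. The Tikhonov problem (2) has the unique solution $X_\delta=\operatorname{diag}(\delta,0)$, and $r(X_\delta)\ge\beta$. The feasible matrix $X=\operatorname{diag}(0,\kappa\delta)$ has

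$$
r(X)^2=4\delta^2+\frac{\beta^2}{1+\kappa^2\delta^2}.
$$

As $\beta\to\infty$, Tikhonov's method therefore loses at least the factor $\sqrt{1+\kappa^2\delta^2}$. This is unbounded in $\delta$ even for $L=I$, although $\delta$ is only half the norm of the minimum norm LS solution. Thus the standard-form equivalence of [8, Theorem 2.2] fails already for two right-hand sides.

Next let $B=(2,\beta)^T$ and $\delta=1$. Since $AL^{-1}=A$, the transformed R-TLS problem is to minimize

$$
\frac{(z_1-2)^2+\beta^2}{1+\|z\|^2}\qquad\text{over}\qquad\|z\|\le1 .
$$

Its solution is $z=(1,0)^T$, which gives $r^2=(1+\beta^2)/2$ in the original problem. The feasible vector $x=(0,\kappa)^T$ has $r^2=(4+\beta^2)/(1+\kappa^2)$. For large $\beta$, even an exact solution of the transformed problem thus loses more than the factor $\kappa/\sqrt2$.

## Conclusion

Unless P = NP, the efficient global solvability of R-TLS with one right-hand side does not extend, even approximately, to a growing number of right-hand sides. When $L$ is nonsingular and $A^TA$ commutes with $L^TL$, the least exponent $\alpha$ for which a factor $\operatorname{poly}(d)\,\kappa^\alpha$ can be guaranteed in polynomial time, up to an additive tolerance, is then exactly $1/2$. For noncommuting pairs we have shown only that the exponent lies between $1/2$ and $1$. We have not determined the best dependence on $d$.
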